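# A short proof of the consistency of the self-consistent density estimator and of `fastMI`

Claude

*Autonomous unpublished manuscript*

## Abstract

The `fastMI` estimator of mutual information, due to Purkayastha and Song, rests on one theorem: the multivariate self-consistent density estimator converges uniformly and almost surely when the characteristic function is integrable and the frequency filter has volume $o(\sqrt n)$. We give a short, elementary proof with no logarithmic loss and no moment assumption. The deterministic error is removed by dominated convergence, and the stochastic error by one exponential inequality that follows from the concavity of the square root. The filter conditions of the original statement are incompatible when read literally, so we work under weaker conditions that can be met. We then deduce the consistency of `fastMI`, with its logarithms floored so that they are defined.

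## 1. Introduction

Estimating a density without choosing a bandwidth is an old aim of nonparametric statistics. The self-consistent (SC) estimator of Bernacchia and Pigolotti [2], extended to several dimensions by O'Brien et al. [7], pursues it by damping the empirical characteristic function (ECF) and inverting the result over a set of accepted frequencies. Purkayastha and Song [9] built on it an estimator of mutual information ($MI$) called `fastMI`. Their main result, Theorem 1 of [9], is the strong uniform consistency of the SC estimator. From it they deduce the consistency of `fastMI`, their Theorem 2.

Three approaches to such Fourier estimators are relevant here. The first is that of [9], which extends the univariate result of [2]. It splits the error into three integrals, splits one of these again to estimate the explicit damping factor, and refers the stochastic term to a theorem of Csörgő and Totik [6]. The second raises the acceptance threshold by a factor of order $\sqrt{\ln n}$, so that Hoeffding's inequality suffices [1]. It concerns a different estimator and the quadratic risk. The third, common in adaptive deconvolution [4], uses Talagrand's concentration inequality [11].

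Only the first approach addresses the SC estimator, and it leaves the main difficulty open. The theorem of [6] says that, for every distribution, the ECF is strongly uniformly consistent on $\{|t|\le T_n\}$ if $\ln T_n=o(n)$. This does not control an integral over a set of growing volume (Example 1 below).

Our proof has two terms. For the first we need only that the damping factor is bounded and tends to one, so the computations with its explicit form disappear. For the second we prove directly that
$$
\mathbb E\exp\Big\{\sqrt n\int_B|\mathcal C_n-\phi|\Big\}\le \exp\big\{(3+\|\phi\|_1)\,\mathcal V(B)\big\}\tag{1}
$$
for every nonrandom measurable set $B$ of volume $\mathcal V(B)\le\sqrt n/2$. Here $\mathcal C_n$ is the ECF and $\phi$ the characteristic function. The only limit theorems used are the strong law, dominated convergence and the Borel–Cantelli lemma.

The ingredients have precedents. Bounding the uniform error by Fourier inversion is as in [9]. Dominating the norm of a sum pathwise by a scalar martingale is an idea we take from Rakhlin and Sridharan [10]; see also Pinelis [8]. The variance bound is of the kind used in [4], and Talagrand's inequality would also yield a bound of the type (1). The union bound over connected sets of cubes is the usual one for lattice animals [5].

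Section 2 defines the estimators. Section 3 states the theorems and compares their assumptions with those of [9]. Section 4 concludes, and Section 5 contains the proofs.

## 2. Methods

### 2.1. Self-consistent density estimation

Let $Z_1,Z_2,\ldots$ be independent vectors in $\mathbb R^d$ with common density $f$ and characteristic function $\phi$. For $n\ge2$ put
$$
\mathcal C_n(t)=n^{-1}\sum_{j=1}^n e^{it^\top Z_j},\qquad \tau_n=2\sqrt{n-1}/n .
$$
A *filter* is a bounded set $A_n\subseteq\{|\mathcal C_n|\ge\tau_n\}$ whose indicator is jointly measurable in $t$ and the data. Its complement is written $\bar A_n$. The choice made in [7, 9] is the component $HV_1^n$ of $\{|\mathcal C_n|\ge\tau_n\}$ that contains the origin. The SC estimator is
$$
\hat f_{SC}(z)=(2\pi)^{-d}\int \kappa_n(t)\,\mathcal C_n(t)\,e^{-it^\top z}\,dt,\qquad
\kappa_n=\frac{n}{2(n-1)}\Big\{1+\sqrt{1-\tau_n^2/|\mathcal C_n|^2}\Big\}\ \text{ on }A_n,\tag{2}
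$$
with $\kappa_n=0$ on $\bar A_n$. If $A_n$ is not symmetric, we take the real part. We use only two evident properties of $\kappa_n$:
$$
0\le\kappa_n\le2\,\mathbb I_{A_n},\qquad \kappa_n(t)-\mathbb I_{A_n}(t)\to0\ \text{ whenever }\mathcal C_n(t)\text{ has a nonzero limit}.\tag{3}
$$

*Remark 1:* Equation 14 of [9] has a minus sign before the square root. This is a misprint: the text there selects the stable root, which has the plus sign, as in Equation 8 of [2].

### 2.2. Copula-based estimation of $MI$

Let $U_j\in(0,1)^d$ be obtained by applying the marginal distribution functions to the coordinates of $Z_j$, and let $c$ be its density. The normal scores $V_j=\Phi^{-1}(U_j)$, taken coordinatewise, have density $g(v)=c\{\Phi(v)\}\gamma(v)$, where $\gamma$ is the standard normal density on $\mathbb R^d$.

Let $\hat U_j$ be the vector of coordinatewise ranks of $Z_j$ divided by $n+1$, and let $\hat V_j=\Phi^{-1}(\hat U_j)$. Let $\hat g$ be the SC estimator computed from $\hat V_1,\ldots,\hat V_n$. For a small constant $a>0$, set
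$$
\hat c(u)=\max\{a,\ \hat g(v)/\gamma(v)\},\qquad v=\Phi^{-1}(u).
$$
Applying this construction to $Z=(X^\top,Y^\top)^\top$, to $X$ and to $Y$ gives
$$
\widehat{MI}_{fast}=n^{-1}\sum_{j=1}^n\ln\frac{\hat c_{XY}(\hat U_{Xj},\hat U_{Yj})}{\hat c_X(\hat U_{Xj})\,\hat c_Y(\hat U_{Yj})},
$$
which estimates $MI=\mathbb E\ln c_{XY}(U_X,U_Y)-\mathbb E\ln c_X(U_X)-\mathbb E\ln c_Y(U_Y)$.

*Remark 2:* The divisor $n+1$ and the floor $a$ do not appear in [9]. Conventions of this kind are needed for the estimator to be defined. With divisor $n$ the largest score is infinite, and without a floor the estimated densities can be negative at sample points (Example 3).

## 3. Theoretical guarantees

### 3.1. Large sample properties

A *cell* is a cube $k+[-1/2,1/2]^d$ with $k\in\mathbb Z^d$. A *cluster* is a connected finite union of cells that includes the cell at the origin. We impose the following conditions on the filter, each holding almost surely.

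**(A1)** $\int_{\bar A_n}|\phi|\to0$.

**(A2)** $A_n\subseteq B_n$ with $\mathcal V(B_n)/\sqrt n\to0$, where the $B_n$ are either nonrandom measurable sets or clusters. Clusters may depend on the data in any way.

When $\phi$ is integrable, $f$ has a bounded continuous version, which we always use. In particular, $f$ is then square integrable.

**Theorem 1.** *If $\phi$ is integrable and (A1) and (A2) hold, then $\sup_{z\in\mathbb R^d}|\hat f_{SC}(z)-f(z)|\to0$ almost surely.*

Section 5.1 contains the whole proof. The consequence for mutual information is as follows.

**Theorem 2.** *For each of $(X,Y)$, $X$ and $Y$, suppose that the normal scores have an integrable characteristic function, and that the filter used for $\hat g$ satisfies (A1) for this function and (A2) with clusters. Suppose also that the three copula densities lie between $a$ and some $M<\infty$ on their supports. Then $\widehat{MI}_{fast}\to MI$ in probability.*

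Theorem 2 is proved in Sections 5.2 and 5.3.

### 3.2. The assumptions on the filter

Theorem 1 of [9] assumes
$$
\mathcal V(A_n)\to\infty,\qquad \mathcal V(A_n)/\sqrt n\to0,\qquad \mathcal V(\bar A_n)\to0.\tag{4}
$$
These conditions imply ours. Indeed, $\int_{\bar A_n}|\phi|\le\mathcal V(\bar A_n)$, and any cluster $B_n\supseteq A_n$ has $\mathcal V(B_n)\le\mathcal V(A_n)+\mathcal V(\bar A_n)$. Thus Theorem 1 contains the printed statement.

However, (4) cannot hold if the complement is taken in $\mathbb R^d$, which has infinite volume. It therefore matters that Theorem 1 also covers the following meaningful readings.

1. *The complement is taken within the computational domain.* Let $A_n\subseteq Q_n=[-T_n,T_n]^d$, with $T_n$ possibly random, and keep all of (4) with $Q_n\setminus A_n$ in place of $\bar A_n$. Then $T_n\to\infty$ and $\mathcal V(Q_n)=o(\sqrt n)$. The cells meeting $Q_n$ give (A2), and the bound $\int_{\mathbb R^d\setminus A_n}|\phi|\le\mathcal V(Q_n\setminus A_n)+\int_{\mathbb R^d\setminus Q_n}|\phi|$ gives (A1). This applies to every filter, including $HV_1^n$.

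2. *The filter is the above-threshold part of a window.* Let $A_n=W_n\cap\{|\mathcal C_n|\ge\tau_n\}$, where $W_n$ has volume $o(\sqrt n)$ and eventually contains each point. The window may be a nonrandom set of any shape, or a random cube centred at the origin. The latter is the setting of [2] when $d=1$. Condition (A2) is clear. Almost every $t$ with $\phi(t)\neq0$ eventually lies in $A_n$, so dominated convergence gives (A1).

3. *The filter is $HV_1^n$, measured on a grid.* The cells meeting $HV_1^n$ form a cluster. So (A2) holds if their number is $o(\sqrt n)$, and (A1) replaces the last condition in (4). For $d=1$ this number differs from $\mathcal V(HV_1^n)$ by at most two.

*Remark 3:* Condition (A1) cannot be weakened. By Fubini's theorem, (3) and dominated convergence, $(2\pi)^d\int\hat f_{SC}f=\int_{A_n}|\phi|^2+o(1)$ almost surely, while $(2\pi)^d\int f^2=\int|\phi|^2$. Uniform consistency therefore forces $\int_{\bar A_n}|\phi|^2\to0$. This gives (A1), since $\int_{\bar A_n}|\phi|\le\delta^{-1}\int_{\bar A_n}|\phi|^2+\int_{|\phi|\le\delta}|\phi|$ for every $\delta>0$.

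### 3.3. Three examples

*Example 1: No theorem valid for all distributions controls the stochastic term.* Let $Z_j=\pm1$ with equal probabilities, and let $\bar Z_n$ be the sample mean. Then $|\mathcal C_n(t)-\phi(t)|=|\bar Z_n\sin t|$. For $T_n=(n/\ln\ln n)^{1/2}=o(\sqrt n)$, the law of the iterated logarithm gives $\limsup\int_{-T_n}^{T_n}|\mathcal C_n-\phi|>0$ almost surely, although the theorem of [6] applies.

*Example 2: For a data-dependent filter, small volume alone is not enough.* Take standard normal data on $\mathbb R$ and the window $[-\ln n,\ln n]$, for which Theorem 1 applies. Since $\mathcal C_n$ is almost periodic and $\mathcal C_n(0)=1$, the set $\{\operatorname{Re}\mathcal C_n\ge1/2\}$ has infinite measure. For $n\ge16$, add to the filter a symmetric part of this set that has measure one and lies outside the window. Condition (A1) and $\mathcal V(A_n)=o(\sqrt n)$ still hold, but $\hat f_{SC}(0)$ increases by at least $1/(8\pi)$.

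*Example 3: A floor is needed.* In dimension one the set of scores $\Phi^{-1}\{k/(n+1)\}$ is nonrandom. With a fixed window $[-T,T]$, the estimator $\hat g$ converges uniformly to
$$
\frac1{2\pi}\int_{-T}^Te^{-t^2/2}\cos(tv)\,dt=\frac{e^{-T^2/2}\sin(Tv)}{\pi v}+O(v^{-2}),\qquad |v|\to\infty .
$$
This limit is negative on some interval, and that interval contains a score for all large $n$. If $T=T_n\to\infty$ slowly enough, (A1) and (A2) hold, yet $\hat g$ is negative at a sample point for all large $n$.

## 4. Concluding Remarks

The consistency of the SC estimator reduces to inequality (1). The fixed-point formula in (2) enters only through (3), so the proof applies to any data-driven damping with those two properties. Because (1) is exponential, it can absorb a union bound over the shapes of a connected filter.

Two limits of the results should be noted. For $d\ge2$, we make no claim about $HV_1^n$ when the last condition in (4) is replaced by (A1) and only its Lebesgue volume is controlled, since a thin set of small volume can meet many cells. Also, Theorem 2 concerns the floored estimator, with the floor no larger than the assumed lower bound of the copula densities.

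## 5. Technical details

Throughout, $L=\int|\phi|$.

### 5.1. Proof of Theorem 1: Uniform convergence of the SC estimator

**Step 1: Reduction.** Write $\kappa_n\mathcal C_n-\phi=\kappa_n(\mathcal C_n-\phi)+(\kappa_n-1)\phi$. Fourier inversion and (3) give
$$
(2\pi)^d\sup_z|\hat f_{SC}(z)-f(z)|\le2\int_{B_n}|\mathcal C_n-\phi|+\int|\kappa_n-1|\,|\phi|.\tag{5}
$$
By the strong law and Fubini's theorem, almost surely $\mathcal C_n(t)\to\phi(t)$ for almost every $t$. The last integral in (5) equals $\int|\kappa_n-\mathbb I_{A_n}||\phi|+\int_{\bar A_n}|\phi|$. It tends to zero by (3), dominated convergence and (A1).

**Step 2: Proof of (1).** Fix $B$ with $v=\mathcal V(B)\le\sqrt n/2$. Define the following functions of $t$:
$$
\xi_k=\frac{e^{it^\top Z_k}-\phi(t)}{\sqrt n},\qquad S_k=\sum_{j\le k}\xi_j,\qquad R_k=\sqrt{1+|S_k|^2},\qquad u_k=\frac{\overline{S_{k-1}}}{R_{k-1}}.
$$
Apply $\sqrt{b^2+x}\le b+x/(2b)$ with $b=R_{k-1}\ge1$. Since $|\xi_k|^2\le4/n$, we get $R_k\le R_{k-1}+\operatorname{Re}(u_k\xi_k)+2/n$. Sum over $k$, starting from $R_0=1$, and integrate over $B$:
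$$
\sqrt n\int_B|\mathcal C_n-\phi|\le\int_BR_n\le3v+\sum_{k=1}^nD_k,\qquad D_k=\operatorname{Re}\int_Bu_k\xi_k .
$$
Let $\mathbb E_{k-1}$ denote expectation given $Z_1,\ldots,Z_{k-1}$. These variables determine $u_k$, and $|u_k|\le1$. Hence $\mathbb E_{k-1}D_k=0$ and $|D_k|\le2v/\sqrt n\le1$. Bounding a variance by a second moment,
$$
\mathbb E_{k-1}D_k^2\le\frac1n\,\mathbb E_{k-1}\Big|\int_Bu_k(t)e^{it^\top Z_k}dt\Big|^2\le\frac1n\int_B\int_B|\phi(t-s)|\,dt\,ds\le\frac{Lv}n .
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb E_{k-1}e^{D_k}\le e^{Lv/n}$. Conditioning successively gives $\mathbb E\exp(\sum_kD_k)\le e^{Lv}$, which proves (1).

**Step 3: Union bound.** Fix $\epsilon\in(0,1/2]$, and call a set $B$ a *candidate* if it is a cluster, or the set $B_n$ in the nonrandom case, and has volume at most $\epsilon\sqrt n$.

A cluster of at most $m$ cells is traced out by a walk from the origin with $2m$ steps in $\{-1,0,1\}^d$: go around a spanning tree, then stand still. So there are at most $1+9^{d\epsilon\sqrt n}\le2e^{3d\epsilon\sqrt n}$ candidates. By (1) and Markov's inequality, with probability at least $1-2e^{-\epsilon\sqrt n}$,
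$$
\int_B|\mathcal C_n-\phi|\le(4+L+3d)\,\epsilon\quad\text{for every candidate }B.\tag{6}
$$
By the Borel–Cantelli lemma, almost surely (6) holds for all large $n$. By (A2), $B_n$ is eventually a candidate. Letting $\epsilon\downarrow0$ along a sequence shows that the first integral in (5) tends to zero almost surely. ∎

### 5.2. Proof of Theorem 2: Consistency of $\widehat{MI}_{fast}$

It suffices to show that $n^{-1}\sum_j\ln\hat c(\hat U_j)\to\mathbb E\ln c(U_1)$ in probability for each of the three copulas. Fix one, and let $d$ be its dimension. From now on $\phi$ is the characteristic function of $g$, and $K$ denotes constants that do not depend on $n$.

The fact we need about $\hat g$ is
$$
n^{-1}\sum_je_j\to0\ \text{ in probability},\qquad e_j=|\hat g(\hat V_j)-g(\hat V_j)|.\tag{7}
$$
If the scores are treated as an independent sample from $g$, as they are in the proof in [9], then (7) is immediate from Theorem 1. Section 5.3 proves it for the actual ranks.

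Since $g$ is continuous, so is $c$. It takes values in $\{0\}\cup[a,M]$ on the connected set $(0,1)^d$, so $a\le c\le M$ everywhere. With $\theta=1/(2d+1)$, we therefore have
$$
|\ln\hat c(\hat U_j)-\ln c(\hat U_j)|\le\ln\Big\{1+\frac{e_j}{a\gamma(\hat V_j)}\Big\}\le K\Big\{\frac{e_j}{\gamma(\hat V_j)}\Big\}^{\theta}.
$$
By Hölder's inequality, the average of the right side is at most
$$
K\Big(n^{-1}\sum_je_j\Big)^\theta\Big(n^{-1}\sum_j\gamma(\hat V_j)^{-1/(2d)}\Big)^{1-\theta}.
$$
The last factor is bounded. Indeed, for $v=\Phi^{-1}(u)$,
$$
\gamma(v)^{-1/(2d)}\le K\sum_le^{v_l^2/4}\le K\sum_l\min(u_l,1-u_l)^{-1/2},
$$
and each coordinate of $\hat U_j$ runs through $1/(n+1),\ldots,n/(n+1)$. By (7), we may thus replace $\ln\hat c(\hat U_j)$ by $\ln c(\hat U_j)$.

Finally, $\ln c$ is bounded and continuous, and $\hat U_1\to U_1$ almost surely. Hence $\mathbb E|\ln c(\hat U_1)-\ln c(U_1)|\to0$. By exchangeability we may replace $\ln c(\hat U_j)$ by $\ln c(U_j)$, and the law of large numbers completes the proof. ∎

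### 5.3. Proof of (7): The effect of ranks

Let $\mathcal C_n$ and $\hat{\mathcal C}_n$ be the ECFs of the $V_j$ and the $\hat V_j$, so that $\kappa_n$ is now computed from $\hat{\mathcal C}_n$. Put $\Delta_j=\sqrt n(\hat V_j-V_j)$ and $w(x)=\prod_l(1+|x_l|)$. Step 2 below adapts the classical Plancherel–Pólya and Peetre arguments for band-limited functions [12, Chapter 1].

**Step 1: $\mathbb E\,w(\Delta_1)^{3/2}\le K$.** The function $1/(\Phi^{-1})'$ is positive and concave, and equals $(2\pi)^{-1/2}$ at $1/2$. Hence $(\Phi^{-1})'(u)\le2/\{u(1-u)\}$. Integrating, and using $|\ln(x/y)|\le|x-y|/\sqrt{xy}$, we obtain
$$
1+|\Delta_{1l}|\le\frac{1+2N_l}{\sqrt{U_{1l}(1-U_{1l})}},\qquad N_l=\frac{\sqrt n\,|U_{1l}-\hat U_{1l}|}{\sqrt{\hat U_{1l}(1-\hat U_{1l})}}.
$$
Given its rank, $U_{1l}$ has a log-concave beta distribution with mean $\hat U_{1l}$ and variance $\hat U_{1l}(1-\hat U_{1l})/(n+2)$. By Borell's inequality [3], every real log-concave variable $W$ satisfies $\|W\|_q\le K_q\|W\|_2$, with $K_q$ depending only on $q$. So each moment of $N_l$ is bounded in $n$.

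Since $c\le M$, we also have $\mathbb E\prod_l\{U_{1l}(1-U_{1l})\}^{-15/16}<\infty$. Hölder's inequality with exponents $5$ and $5/4$ gives the claim.

**Step 2: Two sampling inequalities.** For $h\in L^2$ vanishing outside $B_n$, write $H(v)=\int h(t)e^{-it^\top v}dt$.

If $s\in B_n$, then $B_n-s$ is connected and contains the origin, so it lies in a cluster of volume at most $3^d\mathcal V(B_n)$. Expand the square below, use $2|h(t)h(s)|\le|h(t)|^2+|h(s)|^2$, and apply (6). Almost surely, for all large $n$ and all $h$ and $x$,
$$
n^{-1}\sum_j|H(V_j+x)|^2\le\|h\|_2^2\,\sup_{s\in B_n}\int_{B_n-s}|\mathcal C_n|\le(L+1)\|h\|_2^2.\tag{8}
$$

Next let $r=\mathcal V(B_n)$, so that $B_n\subseteq[-r,r]^d$ and eventually $r\le\sqrt n$. Fix a Schwartz function $\psi$ with $\int\psi(x)e^{-it^\top x}dx=1$ on $[-1,1]^d$. With $y_j=r\Delta_j/\sqrt n$, Fubini's theorem gives
$$
H(\hat V_j)-H(V_j)=\int H(V_j+x/r)\{\psi(x-y_j)-\psi(x)\}\,dx .
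$$
The function $\rho(y)=\int|\psi(x-y)-\psi(x)|^2w(x)^{5/4}dx$ is at most $K|y|^2$ for $|y|\le1$. It is at most $Kw(y)^{5/4}$ for all $y$, because $w(x+y)\le w(x)w(y)$. Since $|\Delta_j|\le w(\Delta_j)$, it follows that
$$
\rho(y_j)\le K|y_j|^{1/4}w(y_j)^{5/4}\le K(r/\sqrt n)^{1/4}w(\Delta_j)^{3/2}.
$$
Apply the Cauchy–Schwarz inequality in $(j,x)$, then (8) and $\int w^{-5/4}<\infty$. Simultaneously for all $h$,
$$
n^{-1}\sum_j|H(\hat V_j)-H(V_j)|\le\eta_n\|h\|_2,\qquad \eta_n^2=K\Big(\frac r{\sqrt n}\Big)^{1/4}n^{-1}\sum_jw(\Delta_j)^{3/2}.\tag{9}
$$
By Step 1 and (A2), $\eta_n\to0$ in probability.

**Step 3: Conclusion.** For $h=(\hat{\mathcal C}_n-\mathcal C_n)\mathbb I_{B_n}$ we have $n^{-1}\sum_j\{H(\hat V_j)-H(V_j)\}=\|h\|_2^2$, so (9) gives $\|h\|_2\le\eta_n$. By (6), also $\int_{B_n}|\mathcal C_n-\phi|^2\le2\int_{B_n}|\mathcal C_n-\phi|\to0$. Hence $h_n=\kappa_n(\hat{\mathcal C}_n-\phi)$ satisfies $\|h_n\|_2\to0$ in probability.

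Decompose $\hat g-g$ as in (5), and apply (8) and (9) to $h_n$. For all large $n$,
$$
(2\pi)^d\,n^{-1}\sum_je_j\le\big(\sqrt{L+1}+\eta_n\big)\|h_n\|_2+\int|\kappa_n-\mathbb I_{A_n}|\,|\phi|+\int_{\bar A_n}|\phi| .
$$
The first term tends to zero in probability, and the last does so by (A1). By Step 1, $\mathbb E|\hat{\mathcal C}_n(t)-\mathcal C_n(t)|\le K|t|/\sqrt n$, so $\hat{\mathcal C}_n(t)\to\phi(t)$ in probability for each $t$. By (3) and dominated convergence, the middle term tends to zero in mean. This proves (7). ∎
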